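# FASTER APPROXIMATION ALGORITHMS FOR ZERO-ONE KNAPSACK PROBLEMS WITH SMALL AND WITH LARGE STABILITY NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oguz and Magazine approximate a knapsack problem with $n$ items and stability number $K$ in about $nK^2/\varepsilon$ steps. Two faster schemes are given, both with error at most $\varepsilon$ times the largest item value. The first takes about $K^{O(m)}(n^m+\varepsilon^{-1-1/m})$ steps, for any fixed integer $m\ge2$. The second is randomized and takes about $nK^{3/4}/\varepsilon$ steps. Factors polylogarithmic in $n$, $1/\varepsilon$ and the data are omitted here.

Let $\varepsilon=n^{-\gamma}$ with $\gamma>1$ fixed and not an integer, and let the data have $n^{o(1)}$ bits. The schemes then achieve relative error $\varepsilon$ in time polynomially smaller than $n/\varepsilon$ in each of three cases: $K$ is small, every item value is small compared with the optimum, or the item values are of comparable size.

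Keywords: Knapsack problems, approximation algorithms, stability number.

## 1. INTRODUCTION

Fully polynomial approximation of the knapsack problem goes back to Ibarra and Kim [11] and Lawler [13]. Oguz and Magazine [17] brought in the stability number $K$, which limits the number of variables on which an optimal solution has to differ from the greedy solution. The leading term in the running time of their scheme is $O(nK^2\log n/\varepsilon)$. Their scaling gives an error of $\varepsilon C$, where $C$ is the largest item value, and hence also relative error $\varepsilon$.

Later work on relative error has followed two lines. For large $n$, Chen, Lian, Mao and Zhang [6] and Mao [15] reached $\tilde O(n+\varepsilon^{-2})$. The exponent 2 has since been replaced by the exponent $\mu$ of $(\min,+)$-convolution [7], which is below 2 by the work of Alman and Vassilevska Williams [1]. For small $n$, the best published bound we know is Chan's randomized $\tilde O(n^{3/2}/\varepsilon)$ [5], and [6] lists $\tilde O(n/\varepsilon)$ as an open problem. The second line is the relevant one at high accuracy, since $\varepsilon^{-\mu}$ exceeds $n/\varepsilon$ once $\varepsilon^{1-\mu}>n$. For exact solution, [18] asks whether any polynomial saving over dynamic programming is possible when $n$ is much smaller than the table.

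In this study we go below $n/\varepsilon$ in two different situations. Write $z^*$ for the optimal value.

- Theorem 1 is meant for small $K$. It attains error $\varepsilon C$ deterministically in time $(K\log n)^{O(m)}(n^m+\varepsilon^{-1-1/m}\log(2/\varepsilon))$, for any fixed integer $m\ge 2$. For $K=n^{o(1)}$ and $\varepsilon=n^{-9/4}$ this is $n^{3+o(1)}$, whereas $n/\varepsilon=n^{13/4}$.
- Theorem 2 holds for every $K$ and is randomized. It attains error $\varepsilon C$ in time $\tilde O(nK^{3/4}/\varepsilon)$, and relative error $\varepsilon$ in time
$$\tilde O\Big(n+\frac n\varepsilon\Big(\frac{C}{z^*}\Big)^{1/4}\Big).$$

In our bounds $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the largest datum. Section 4 combines the two theorems and says which cases remain at $\tilde O(n/\varepsilon)$.

Several ingredients are borrowed. Theorem 1 uses colour coding [2], [3], the optimality of parts of optimal solutions, as in Deng, Mao and Zhong [8], and the join algorithm of Ngo, Porat, Ré and Rudra [16]. Theorem 2 uses a random order of the items to narrow the table, as in [4], [5], [10], and a sparse approximation of a convex curve, as in [9]. The closest precedent we know for its main step, a compression whose errors do not add up over the items, is the subset sum scheme of Kellerer, Mansini, Pferschy and Speranza [12].

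## 2. STABILITY AND EXCHANGES

We consider
$$\text{(KP)}\qquad \text{Max}\ \sum_{j\in N}c_jx_j\quad\text{s.t.}\quad\sum_{j\in N}a_jx_j\le b,\quad x_j\in\{0,1\},\quad N=\{1,\dots,n\},$$
with positive integer data and $a_j\le b<\sum_i a_i$. Arithmetic operations have unit cost. Sums over sets are written $a(E)$, $c(E)$, and so on.

Insert the items in order of decreasing $c_j/a_j$, and stop at the first item $r$ that does not fit. Let $S$ be the set inserted, and put
$$\lambda=c_r/a_r,\quad \theta=b-a(S),\quad z^l=c(S),\quad z^u=z^l+\lambda\theta,\quad \bar c_j=c_j-\lambda a_j .$$
Then $\lambda\theta<C\le z^*\le z^u\le2z^*$.

**Definition** (after [17])

(i) The *stability number* $K$ is the least positive integer such that $\sum_{j\in J}|\bar c_j|\ge z^u-z^l$ for every $K$-element subset $J$ of $N\setminus\{r\}$. Thus $K\le n$, and $K$ is found by sorting. We put $k=\min\{K,z^u/C\}\ge 1$.

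(ii) Let $(\alpha_j,\pi_j)$ equal $(a_j,c_j)$ for $j\notin S$ and $(-a_j,-c_j)$ for $j\in S$. An *exchange* is a set $E\subseteq N$. It represents the solution $S\triangle E$, which has value $z^l+\pi(E)$ and is feasible when $\alpha(E)\le\theta$.

Every exchange satisfies
$$\pi(E)=\lambda\alpha(E)-\sum_{j\in E}|\bar c_j|\le\lambda\alpha(E).\tag{1}$$
The first assertion below is Proposition 1 of [17].

**Proposition 1:**

Some optimal exchange $E^*$ has $|E^*|\le K$. Moreover $0\le\alpha(E^*)\le\theta$, $\lambda a(E^*)\le3kC$, and $\lambda a_j\le2C$ for $j\in E^*$.

**Proof:**

If $z^*=z^l$, take $E^*=\emptyset$. Otherwise $\pi(E^*)>0$, so (1) gives $\alpha(E^*)>0$ and $\sum_{E^*}|\bar c_j|<\lambda\theta<C$. Hence $|E^*\setminus\{r\}|<K$. Also $c(E^*)\le\min\{KC,z^l+z^*\}\le2kC$. The last two assertions follow from $\lambda a_j\le c_j+|\bar c_j|$. •

## 3. IMPLICATIONS FOR APPROXIMATION ALGORITHMS

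Throughout this section $\Delta$ is the permitted additive error, with $0<\Delta\le C$. For larger $\Delta$ the greedy solution is sufficient.

### 3.1 Implication of a Small Stability Number

Put $\hat\pi_j=\lfloor K\pi_j/\Delta\rfloor$. A feasible exchange $E$ with $\hat\pi(E)\ge\hat\pi(E^*)$ satisfies $\pi(E)\ge\pi(E^*)-\Delta$, because $|E^*|\le K$.

Suppose the items are divided into classes $1,\dots,q$. For a set $J$ of classes, a *$J$-selection* contains at most one item from each class in $J$ and no other items. It is *canonical* if it has the least $\alpha(E)$ among the $J$-selections with the same value $\hat\pi(E)$. Ties are broken by the least $\sum_{j\in E}2^j$.

Let $T(J)$ be the set of canonical $J$-selections. Its members are determined by their values, so
$$|T(J)|\le W:=2q(KC/\Delta+1)+1 .$$
If $E\in T(J)$ and $J'\subseteq J$, then the part of $E$ in the classes of $J'$ belongs to $T(J')$. Otherwise that part could be replaced by a better one of the same value.

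We use the following result of Loomis and Whitney [14], in the algorithmic form of [16]. *Fix $m\ge 2$, and let $Q_0,\dots,Q_m$ be sets of at most $W$ $m$-tuples each. Consider the tuples $(v_0,\dots,v_m)$ such that, for every $l$, deleting $v_l$ leaves a member of $Q_l$. There are at most $W^{1+1/m}$ of them, and they can be listed in time $O(W^{1+1/m}\log W)$.*

**Proposition 2:**

Let $J$ be partitioned into $J_0,\dots,J_m$. Given the sets $T(J\setminus J_l)$ for $l=0,\dots,m$, one can compute $T(J)$ in time $q^{O(1)}W^{1+1/m}\log W$.

**Proof:**

Describe each member of $T(J\setminus J_l)$ by the values of its parts in the $J_i$, $i\ne l$. This gives a set $Q_l$ of at most $W$ tuples. All these parts are canonical, so each is determined by its value. Every tuple listed by the result above therefore defines a $J$-selection.

Every member of $T(J)$ is listed, since all its restrictions are canonical. Keeping the best listed selection of each value gives $T(J)$. •

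**Theorem 1:**

For each fixed integer $m\ge2$, a feasible solution of value at least $z^*-\Delta$ can be found deterministically in time
$$(K\log 2n)^{O(m)}\big(n^m+(C/\Delta)^{1+1/m}\log(2C/\Delta)\big).$$
Here $K$ may be replaced by any known positive upper bound on $|E^*|$.

**Proof:**

The product of the pairwise differences of the indices in $E^*$ is less than $n^{K^2}$. So one of the first $\lceil K^2\log_2n\rceil+1$ primes $q$ does not divide it. We try each of these primes and form the classes by residues modulo $q$. For one of them $E^*$ is a selection. There are $(K\log2n)^{O(1)}$ primes to try, and the same bound holds for their size.

First compute $T(J)$ by enumeration for all $J$ with $|J|\le m$. Write $[i]=\{1,\dots,i\}$. In stage $i=1,\dots,q$ we obtain
$$T([i]\cup J)\qquad\text{for all }J\subseteq[q]\setminus[i]\text{ with }|J|\le m-1 .$$
Stage 1 is covered by the enumeration.

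Consider $J$ in stage $i+1$. If $|J|\le m-2$, the required set was found in stage $i$. If $|J|=m-1$, partition $[i+1]\cup J$ into $[i]$ and the $m$ single classes of $\{i+1\}\cup J$. Omitting $[i]$ leaves $m$ classes, a case covered by the enumeration. Omitting a single class leaves a case from stage $i$. Thus Proposition 2 applies, and it is used $O(q^m)$ times.

Return the feasible selection of largest value in any of the sets $T([q])$. For the right prime, the canonical selection of value $\hat\pi(E^*)$ has $\alpha$-weight at most $\alpha(E^*)\le\theta$, so it is a candidate. •

Taking $\Delta=1/2$ solves KP exactly, in time $(K\log2n)^{O(m)}(n^m+C^{1+1/m}\log 2C)$.

### 3.2 Compression of Dynamic Programming Tables

For large $K$ we need to compress a table once per item without incurring a new error each time. We keep an upper approximation, and allow it an error at each point that depends on its slopes at that point.

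Let $D=\{-w,\dots,w\}$, where $w$ is a positive integer. Fix slopes $0=\sigma_0<\sigma_1<\dots<\sigma_{2^L}$, with $L\ge1$. A *table* is a nondecreasing function $G$ on $D$ whose steps $\delta G(x)=G(x)-G(x-1)$ are at most $\sigma_{2^L}$. It is stored by its *runs* of equal steps, and $|G|$ is their number. It is *rounded* if every step is one of the $\sigma_i$.

Let $\nu(i)$ be the largest $v\le L$ such that $2^v$ divides $i$, and put $R=2L+1$.

**Definition**

For an interior point $x$ of $D$, let $i^-$ and $i^+$ be the least indices with $\sigma_{i^-}\ge\delta G(x)$ and $\sigma_{i^+}\ge\delta G(x+1)$. Set
$$\operatorname{rank}_G(x)=\begin{cases}L-\max\{\nu(i):i^+\le i<i^-\}&\text{if }i^+<i^-,\\ L+1+\max\{\nu(i):i^-\le i\le i^+\}&\text{if }i^-\le i^+.\end{cases}$$
Each end of $D$ has a prescribed rank, $0$ or $R$, which does not depend on $G$. For a given $h>0$, put
$$\Psi_G=G-h\operatorname{rank}_G .$$

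Ranks lie between $0$ and $R$. The condition $i^+\le i<i^-$ says that $\delta G(x+1)\le\sigma_i<\delta G(x)$. In that case we say that $\sigma_i$ is *crossed* at $x$. A point where no slope is crossed has rank at least $L+1$.

The rank cannot fall when $i^-$ decreases or $i^+$ increases. Consequently, for interior $x$,
$$H(x)=G(x)\ \text{ and }\ H(x\pm1)\ge G(x\pm1)\quad\Longrightarrow\quad\operatorname{rank}_H(x)\ge\operatorname{rank}_G(x).\tag{2}$$

**Proposition 3:**

Let $G$ be a rounded table. Let $\Pi$ be a function that is linear on each of $s$ intervals partitioning $D$, with $\Psi_G\le\Pi+h/2$. In $\tilde O(|G|+Ls)$ operations one can compute a table $H\ge G$ with $|H|=O(Ls)$ and
$$\Psi_H\le\max\{\Psi_G,\Pi\}.$$

**Proof:**

We only raise the table, and we keep its values at the ends of every interval treated. By (2), $\Psi$ cannot increase at a point whose value is left unchanged. It is therefore enough to show that, in each step, $\Psi\le\Pi$ at the points that are raised.

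*Step 1: Concave hull.* Call an interior point $x$ of $D$ a *peak* if $\delta G(x)>\delta G(x+1)$. As $G$ is rounded, a peak has rank at most $L$. So $G-\Pi\le(L+\frac12)h$ at every peak.

In each linear interval of $\Pi$, replace $G$ by its upper concave hull between the first and the last peak, if there are any peaks. Call the result $G'$. The vertices of the hull are peaks, so $G'-\Pi\le(L+\frac12)h$ along the hull. A raised point lies inside an edge of the hull and has rank at least $L+1$. Hence $\Psi_{G'}\le\Pi$ there.

Each linear interval of $\Pi$ now consists of at most one concave part and at most two convex parts. On the convex parts $G'=G$. Put
$$\ell(x)=\big\lceil (G'(x)-\Pi(x))/h-\tfrac12\big\rceil .$$
Since $\Psi_{G'}\le\Pi+h/2$, we have
$$\ell(x)\le\operatorname{rank}_{G'}(x),\qquad G'(x)-\Pi(x)\le(\ell(x)+\tfrac12)h .$$

*Step 2: Concave parts.* Here $\ell\le L$. Cut the part into $O(L)$ intervals $[p,q]$ on which $G'-\Pi$ is monotone and $\rho=\max\{\ell,-1\}$ is constant.

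The *tent* on an interval is the minimum of the two lines that extend its first and last steps. It lies above $G'$, agrees with $G'$ at both ends, and has at most three runs. Because $G'-\Pi$ is monotone, one of the two lines stays below $\Pi+(\rho+\frac12)h$ on the interval, and so does the tent. If $\rho=-1$ we use the tent and are done.

Let $\rho=L-v\ge0$. The indices $i$ with $\delta G'(q)\le\sigma_i<\delta G'(p+1)$ are consecutive and less than $2^L$. Each of these slopes is crossed inside $[p,q]$, where the rank is at least $\rho$. So all these indices have $\nu(i)\le v$. At most one has $\nu(i)=v$: for $v<L$ two of them would enclose a multiple of $2^{v+1}$, and for $v=L$ only $i=0$ qualifies.

If such an index exists, cut $[p,q]$ at the point where its slope is crossed. Now use the tent on each resulting interval. Only slopes with $\nu(i)<v$ can be crossed inside a tent. Its interior points thus have rank at least $\rho+1$, and $\Psi_H\le\Pi$ there.

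*Step 3: Convex parts.* Cut the part into $O(L)$ intervals $[p,q]$ on which $\rho=\max\{\ell,L\}$ is constant. The chord of $G$ on $[p,q]$ stays below $\Pi+(\rho+\frac12)h$. If $\rho=L$ we use the chord, whose interior points have rank at least $L+1$.

Let $\rho=L+1+v$. As $G$ is rounded, it has at each interior point of $[p,q]$ a supporting line of slope $\sigma_i$ with $2^v\mid i$. If $v=L$ there are only two such lines, so $G$ has $O(1)$ runs on $[p,q]$ and we keep it.

If $v<L$, choose consecutive multiples $i_1<i_2$ of $2^{v+1}$ such that the slope of the chord lies in $[\sigma_{i_1},\sigma_{i_2}]$. Put
$$\phi_1(x)=G(p)+\sigma_{i_1}(x-p),\qquad\phi_2(x)=G(q)-\sigma_{i_2}(q-x),\qquad H=\max\{G,\phi_1,\phi_2\}.$$
Both lines lie on or below the chord, and hence so does $H$. At an interior point where $H$ equals $\phi_1$ or $\phi_2$, that line supports $H$. The rank there is at least $L+2+v=\rho+1$, so $\Psi_H\le\Pi$.

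At any other interior point $x$ we have $G(x)>\phi_1(x)$ and $G(x)>\phi_2(x)$. The supporting slope $\sigma_i$ then satisfies
$$\sigma_{i_1}<\frac{G(x)-G(p)}{x-p}\le\sigma_i\le\frac{G(q)-G(x)}{q-x}<\sigma_{i_2}.$$
Hence $i=i_1+2^v$, and all these points lie on one supporting line of $G$. So $H$ is a maximum of three lines on $[p,q]$ and has $O(1)$ runs.

In all, there are $O(Ls)$ intervals with $O(1)$ runs each. The hulls, the cuts and the lines are found by scanning the runs. •

It remains to choose $\Pi$ with few pieces. For a given $g>0$ and any function $\Psi$ on $D$, define
$$V[\Psi](y)=\min_{x\in D}\big\{x+e^{(y-\Psi(x))/g}\big\}.$$
This is the least weight when a shortfall from the value $y$ carries an exponential penalty. Lowering $\Psi$ can only increase $V[\Psi]$.

**Proposition 4:**

Let $Rh\le g\le B$, and let $G$ be a rounded table with $G(w)-G(-w)\le2B$. One can compute a table $H\ge G$ with
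$$V[\Psi_H]\ge V[\Psi_G]\qquad\text{and}\qquad|H|=\tilde O\big(LB/\sqrt{gh}\big).$$
The time is $\tilde O(|G|+LB/\sqrt{gh})$. Here $\tilde O$ also hides logarithms of $w$ and $B/h$.

**Proof:**

Let $\eta$ be a sufficiently small constant multiple of $\sqrt{h/g}$. Cut $D$ into $O(|G|+B/(g\eta))$ intervals on which $\Psi_G$ is linear and rises by at most $g\eta$. On each interval replace $e^{-\Psi_G/g}$ by its chord, with the end values rounded up to relative accuracy $\eta^2$. The resulting function $Y$ satisfies
$$e^{-\Psi_G/g}\le Y\le(1+O(\eta^2))\,e^{-\Psi_G/g}.$$
Let $Y^*$ be the greatest convex nonincreasing minorant of $Y$, and put $\Pi^*=-g\ln Y^*$. Then $\Pi^*\ge\Psi_G-O(g\eta^2)$.

For $A>0$, let $M=\min_x\{x+AY(x)\}$. The function $(M-x)/A$ is a linear decreasing minorant of $Y$, so it is at most $Y^*$. Thus $x+AY^*(x)\ge M$ for all $x$. Taking $A=e^{y/g}$ gives
$$V[\Pi^*]\ge V[\Psi_G].\tag{3}$$

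Both $Y^*(x)$ and $d(x)=Y^*(x-1)-Y^*(x)$ are nonincreasing. On the final stretch where $d(x)<\eta^2Y^*(w)/(2w)$, the function $\Pi^*$ varies by at most $g\eta^2$. Cut the rest of $D$ into intervals on which each of $Y^*$ and $d$ varies by a factor of at most $1+\eta$. Since $\ln Y^*$ has range $O(B/g)$, this takes
$$s=O\big((B/g+\ln(w/\eta))/\eta\big)$$
intervals.

On one such interval the steps $\delta\Pi^*(x)=g\ln(1+d(x)/Y^*(x))$ agree within a factor $(1+\eta)^2$, and their sum is at most $g\eta$. So $\Pi^*$ is within $O(g\eta^2)$ of its chord. Lowering these chords by $O(g\eta^2)$ gives a function $\Pi$ with $O(s)$ linear pieces and
$$\Psi_G-h/2\le\Pi\le\Pi^*,$$
provided that the constant in $\eta$ is small enough. Apply Proposition 3. By (3),
$$V[\Psi_H]\ge\min\{V[\Psi_G],V[\Pi]\}\ge V[\Psi_G].$$

The minorant $Y^*$ is found by a convex hull scan, and the cuts by binary search. Values of $Y$ are needed only to relative accuracy $\eta^2$, and values of $\Pi^*$ only within $g\eta^2$. Floating point numbers with polylogarithmically many bits are sufficient for this. •

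### 3.3 Implication for Arbitrary Stability Numbers

**Theorem 2:**

There is a randomized algorithm that always returns a feasible solution of KP and runs in time
$$\tilde O\big(n\,k^{3/4}\,C/\Delta\big),\qquad k=\min\{K,z^u/C\}.$$
With probability at least $1-1/n$, the value of the solution is at least $z^*-\Delta$.

**Proof:**

*The order of the items.* Assign each item independently and uniformly to one of $P=\lceil\sqrt k\,\rceil$ phases. Within each phase put the items outside $S$ (*additions*) before those in $S$ (*removals*). Renumber the items in this order, and put
$$w=\big\lceil10\,C\sqrt{k\ln2n}\,/\lambda\big\rceil .$$

For each phase $i$ consider two sums over $E^*$. The first is the sum of $\lambda\alpha_j$ over phases $1,\dots,i$, and its mean lies in $[0,C]$. The second is the sum of $\lambda a_j$ over phase $i$, and its mean is at most $3\sqrt k\,C$.

Proposition 1 gives $\sum_{E^*}(\lambda a_j)^2\le6kC^2$. By Hoeffding's inequality, each sum deviates from its mean by more than $3C\sqrt{k\ln2n}$ with probability at most $1/(4n^3)$. So, with probability at least $1-1/n$,
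$$\alpha(E^*\cap\{1,\dots,j\})\in D\qquad\text{for every }j.\tag{4}$$

*The parameters.* Put $B=2\lambda w+4C$. Choose a rational $g$ between one half of $\Delta/(3+\ln(4w+2b+2))$ and that number. Put $\tau=g/n$ and $u=\tau/(4w+2)$, and let $\kappa$ be the least integer with $2^{1-\kappa}B\le\tau/2$.

Let $\sigma_0,\sigma_1,\dots$ be $u$ times the nonnegative integers having at most $\kappa$ significant binary digits. Let $L$ be least with $\sigma_{2^L}\ge B$. Then $L$ and the lengths of these numbers are polylogarithmic. Finally put $h=g/(RP)$.

To *round* a table $F$, raise $F(-w)$ to a multiple of $u$ and raise each step to the nearest $\sigma_i$. No rank changes. A step $d$ grows by at most $u+2^{1-\kappa}d$. So if $F(w)-F(-w)\le B$, each value grows by at most $\tau$. Rounding also keeps the lengths of the numbers from growing from item to item.

*The algorithm.* Start with $G_0(x)=0$ for $x\ge0$ and $G_0(x)=-\lambda w-3C$ for $x<0$. For $j=1,\dots,n$ do the following.

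Step 1: Form
$$F_j(x)=\begin{cases}\max\{G_{j-1}(x),\ G_{j-1}(x-a_j)+c_j\}&\text{for an addition},\\ \max\{G_{j-1}(x),\ G_{j-1}(\min\{x+a_j,w\})-c_j\}&\text{for a removal}.\end{cases}$$
For an addition, the second term is omitted when $x-a_j<-w$.

Step 2: Round $F_j$ and apply Proposition 4. Call the result $G_j$.

During additions the end $-w$ has rank $0$ and the end $w$ has rank $R$. During removals these ranks are interchanged. The convention changes at most $2P-1$ times.

Since $G_j\ge F_j$, we always have $G_n(\theta)\ge0$. If (4) holds, induction along $E^*$ gives
$$G_n(\theta)\ge\pi(E^*).\tag{5}$$

*The error.* Write $\Psi_j=\Psi_{G_j}$, with the convention in force at item $j$. Let $e_j$ be $j\tau$ plus $Rh$ for each change of convention up to item $j$. Then $e_j+Rh\le3g$. Put $V_j(y)=V[\Psi_j](y+e_j)$. We claim that
$$V_j(y)\ge\min\{V_{j-1}(y),\ \alpha_j+V_{j-1}(y-\pi_j)\}.\tag{6}$$

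Let the maximum defining $F_j(x)$ be attained by $G_{j-1}(x')+\pi$. Here $(\alpha,\pi)$ is $(0,0)$ or $(\alpha_j,\pi_j)$, and $x\ge x'+\alpha$. Under the current convention,
$$\operatorname{rank}_{F_j}(x)\ge\operatorname{rank}_{G_{j-1}}(x').$$
This is immediate if $x$ is the end of rank $R$ or $x'$ is the end of rank $0$. In every other case both points are interior, and (2) applies to the translate of $G_{j-1}$. Thus $\Psi_{F_j}(x)\le\Psi_{G_{j-1}}(x')+\pi$.

A change of convention raises $\Psi$ by at most $Rh$, and rounding raises it by at most $\tau$. Both are included in $e_j$. The compression of Proposition 4 does not decrease $V$. This proves (6).

*Recovering a solution.* Fix $j$ and $x\in D$, and put $y=\Psi_j(x)-e_j-g\ln2$. Then $V_j(y)\le x+\frac12$. Go back through the items $j,\dots,1$, each time following the smaller term in (6).

A value of $V_i$ is computed by minimizing a convex function on each linear piece of $\Psi_i$. It suffices to compute the relevant values, which are at most $w+b+1$, within $1/(8n)$. The total loss from these approximations is at most $\frac14$. We obtain an exchange $E$ such that, for some $x_0\in D$,
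$$x_0+\alpha(E)+e^{(y-\pi(E)-\Psi_0(x_0))/g}\le x+\tfrac34 .$$

By integrality, $x_0+\alpha(E)\le x$. Since $x_0+\alpha(E)\ge-w-b$, the exponential is at most $2w+b+1$. Using $\Psi_0\le G_0$ and the choice of $g$, we get
$$x_0+\alpha(E)\le x,\qquad G_0(x_0)+\pi(E)\ge G_j(x)-\Delta.\tag{7}$$

Now $G_0(x_0)\le\lambda x_0$, so (1) and (7) give $G_j(x)\le\lambda x+\Delta$. It follows that
$$-\lambda w-3C\le F_{j+1}\le\lambda w+C .$$
The range of $F_{j+1}$ is therefore at most $B$. This is what rounding and Proposition 4 require at the next item, so the whole argument holds by induction on $j$.

Apply (7) with $j=n$ and $x=\theta$. If $x_0<0$, then (1) gives
$$G_0(x_0)+\pi(E)\le-\lambda w-3C+\lambda(\theta-x_0)<-2C,$$
which contradicts $G_n(\theta)-\Delta\ge-C$. So $x_0\ge0$. Hence $\alpha(E)\le\theta$ and $\pi(E)\ge G_n(\theta)-\Delta$. The exchange $E$ is feasible, and by (5) it has the required value whenever (4) holds.

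*The time.* We have $|F_j|=O(|G_{j-1}|)$, and Proposition 4 gives
$$|G_j|=\tilde O\big((B/g)\sqrt{RP}\big)=\tilde O\big(\sqrt k\,(C/\Delta)\,k^{1/4}\big).$$
Each item takes this much time, both in the forward pass and in the recovery. •

The choice $\Delta=\varepsilon C$ gives the bound $\tilde O(nK^{3/4}/\varepsilon)$. The choice $\Delta=\varepsilon z^u/2\le\varepsilon z^*$ gives relative error $\varepsilon$ in time
$$\tilde O\big(n+(n/\varepsilon)(C/z^u)^{1/4}\big).\tag{8}$$
This choice falls back on the greedy solution when $\Delta>C$.

## 4. COMBINATION OF THE TWO ALGORITHMS

Let $c_{\min}$ denote the smallest item value.

**Corollary 1:**

Fix a number $\gamma>1$ that is not an integer. Let $\varepsilon=n^{-\gamma}$, and suppose that the data have $n^{o(1)}$ bits. There is a $\beta=\beta(\gamma)>0$ such that the following can be achieved with probability at least $1-1/n$.

(i) On every instance, error $\varepsilon C$ in time $O(n^{1-\beta/5}K/\varepsilon)$.

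(ii) Relative error $\varepsilon$ in time $O(n^{1-\beta/5}/\varepsilon)$, if at least one of the following holds:
$$K\le n^\beta,\qquad C\le z^*/n^\beta,\qquad C\le n^\beta c_{\min}.$$

**Proof:**

Let $m=\lceil\gamma\rceil$ and $\xi=\min\{\gamma+1-m,\ 1-\gamma/m\}$. Then $\xi>0$ and
$$n^m+\varepsilon^{-1-1/m}=O(n^{1-\xi}/\varepsilon).$$
Choose $0<\beta\le\xi$ so small that the first factor in Theorem 1 is $O(n^{\xi/2})$ whenever the bound on $|E^*|$ is at most $2n^{2\beta}$. For such a bound, Theorem 1 with $\Delta=\varepsilon C\le\varepsilon z^*$ takes time $n^{1-\xi/2+o(1)}/\varepsilon$.

For (i), use Theorem 1 if $K\le n^\beta$. Otherwise use Theorem 2, noting that $K^{3/4}\le Kn^{-\beta/4}$.

For (ii), use (8) if $z^u/C\ge n^\beta$. This covers the second condition. If $z^u/C<n^\beta$, then either of the other two conditions gives
$$|E^*|\le\min\{K,\ 2z^u/c_{\min}\}\le2n^{2\beta},$$
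and Theorem 1 applies. •

In particular, for these values of $\gamma$, problems whose item values lie within a constant factor of each other are approximated in time polynomially below $n/\varepsilon$, whatever their stability number.

We have not obtained such a saving for all problems. If $\gamma$ is an integer, Theorem 1 gives no gain over $n/\varepsilon$. If $K$ is large, and the problem contains both an item of value comparable to $z^*$ and many items of much smaller value, none of the conditions in (ii) need hold. For relative error, the general bound proved here in these cases is the $\tilde O(n/\varepsilon)$ that follows from (8).

## BIBLIOGRAPHY

[1] Alman, J. and V. Vassilevska Williams, "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783 (2026).

[2] Alon, N., R. Yuster and U. Zwick, "Color-Coding," *J. ACM*, Vol. 42 (1995), pp. 844-856.

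[3] Bringmann, K., "A Near-Linear Pseudopolynomial Time Algorithm for Subset Sum," *Proc. SODA* (2017).

[4] Bringmann, K. and A. Cassis, "Faster 0-1-Knapsack via Near-Convex Min-Plus-Convolution," *Proc. ESA* (2023).

[5] Chan, T.M., "Approximation Schemes for 0-1 Knapsack," *Proc. SOSA* (2018).

[6] Chen, L., J. Lian, Y. Mao and G. Zhang, "A Nearly Quadratic-Time FPTAS for Knapsack," *Proc. STOC* (2024); arXiv:2308.07821.

[7] Chen, L., J. Lian, Y. Mao and G. Zhang, "From Convolution to Knapsack Approximation," arXiv:2611.22809 (2026).

[8] Deng, M., X. Mao and Z. Zhong, "On Problems Related to Unbounded SubsetSum: A Unified Combinatorial Approach," *Proc. SODA* (2023).

[9] Diakonikolas, I. and M. Yannakakis, "Succinct Approximate Convex Pareto Curves," *Proc. SODA* (2008).

[10] He, Q. and Z. Xu, "Simple and Faster Algorithms for Knapsack," *Proc. SOSA* (2024).

[11] Ibarra, O.H. and C.E. Kim, "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," *J. ACM*, Vol. 22 (1975), pp. 463-468.

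[12] Kellerer, H., R. Mansini, U. Pferschy and M.G. Speranza, "An Efficient Fully Polynomial Approximation Scheme for the Subset-Sum Problem," *J. Computer and System Sciences*, Vol. 66 (2003), pp. 349-370.

[13] Lawler, E.L., "Fast Approximation Algorithms for Knapsack Problems," *Mathematics of Operations Research*, Vol. 4 (1979), pp. 339-356.

[14] Loomis, L.H. and H. Whitney, "An Inequality Related to the Isoperimetric Inequality," *Bull. Amer. Math. Soc.*, Vol. 55 (1949), pp. 961-962.

[15] Mao, X., "$(1-\epsilon)$-Approximation of Knapsack in Nearly Quadratic Time," *Proc. STOC* (2024).

[16] Ngo, H.Q., E. Porat, C. Ré and A. Rudra, "Worst-Case Optimal Join Algorithms," *J. ACM*, Vol. 65 (2018), Article 16.

[17] Oguz, O. and M.J. Magazine, "A Stability Concept for Zero-One Knapsack Problems and Approximation Algorithms," *INFOR* (1994).

[18] "Faster Pseudopolynomial Time Algorithm for Knapsack," arXiv:2612.12790 (2026).
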